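# Causal Discovery in Diffusions at a Near-Parametric Rate without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery for stochastic differential equations (SDEs) rests on tests of whether one process enters the drift of another. Existing guarantees assume an oracle, a parametric model, or nuisance functions regular enough to be estimated accurately. We show that time-homogeneous Markov diffusions with additive noise need none of these. In every dimension, if the drift is merely measurable and locally bounded, its integrals against Lipschitz functions can be estimated from $n$ paths with error $n^{-1/2}$, up to a power of $\log n$. This gives edge tests with finite-sample level. It also recovers the dependence graph at the same rate, with cycles and without faithfulness. Two lower bounds delimit the result. In dimension ten or more, a factor $\sqrt{\log n}$ is unavoidable. If the drift may depend arbitrarily on the past, no valid edge test has power exceeding its level.

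## 1 Introduction

Gene regulation, neural activity and asset prices are commonly described by SDEs, and the first causal question about such a system is which coordinates drive which. Manten et al. (2025a) answer it for acyclic systems, given an oracle for conditional independence (CI) between path segments. They propose a signature kernel test to stand in for the oracle. The underlying statistical question is much less understood: under what assumptions, and from how many paths, can an edge be tested with a guaranteed error probability?

Experience with i.i.d. data suggests a pessimistic answer. Without smoothness, a valid CI test has no power (Shah and Peters, 2020). Root-$n$ estimation of standard causal functionals requires smoothness proportional to the dimension (Robins et al., 2009). We show that diffusions escape both obstructions.

**Data generating process.** We observe $n\ge3$ independent paths on $[0,T]$ of a weak solution of

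$$dX^j_t=\mu^j(X_t)\,dt+dW^j_t,\qquad j\in[d],\tag{1}$$

where $\mu:\mathbb R^d\to\mathbb R^d$ is Borel and $W$ is a standard Brownian motion. Fix a region of interest $D=[-R,R]^d$ and let $D^+=[-R-1,R+1]^d$. For $M\ge1$, the class $\mathcal M(M)$ consists of all such models with

$$|\mu|\le M\ \text{ on }D^+,\qquad P(X_0\in D)\ge 1/M .$$

Nothing else is assumed about the drift or the initial law.

**Induced causal graph.** The *dependence graph* $\mathcal G$ on $D$ has an edge $i\to j$ unless $\mu^j$ agrees almost everywhere on $D$ with a function that does not involve $x_i$. Cycles and loops are allowed. Fix an integer $s>d/2+2$ and define the *edge strength*

$$\rho_{ij}=\sup\Big\{\Big|\int \partial_iw\;\mu^j\,dx\Big| : w\in C_c^\infty(\operatorname{int}D),\ \|w\|_{H^s}\le1\Big\}.\tag{2}$$

This is the largest weighted average of the distributional derivative $\partial_i\mu^j$ over a Sobolev ball of weights. It is positive exactly when $i\to j$. For a linear drift it is a constant multiple of the absolute coefficient of $x_i$ in $\mu^j$.

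**Limitations and requirements.** Our positive results require full observation, additive noise, and a drift that depends only on the current state. This model is narrower in structure than that of Manten et al. (2025a), but needs neither continuity nor acyclicity. The dimension is arbitrary but fixed. It enters the constants and the power of the logarithm, which we do not optimize. The results describe what is statistically possible, and we report no experiments.

**Contributions.**

- (a) We estimate linear functionals of the drift at rate $n^{-1/2}(\log n)^{\kappa(d)}$, uniformly over $\mathcal M(M)$ (Theorem 3.1).
- (b) We derive valid edge tests and exact graph recovery at essentially this rate (Theorem 3.4).
- (c) We prove that a logarithmic loss is necessary for $d\ge10$ (Theorem 4.1).
- (d) We prove that edges are untestable for unrestricted path-dependent drifts (Theorem 4.2).

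## 2 Background and Related Work

**Causal discovery on path space.** Manten et al. (2025b), Boeken and Mooij (2026) and Kempf et al. (2026) develop Markov properties and equivalence classes for path-valued variables. These results describe what independence statements reveal about a graph. We instead ask how accurately the drift structure can be inferred from finite data.

**Conditional and local independence tests.** A missing edge in (1) corresponds to local independence given all remaining coordinates. Christgau et al. (2023) test local independence for counting processes, and Shi and Shah (2026) test its discrete-time analogue. Liu et al. (2025) treat Itô processes and verify their conditions for Ornstein–Uhlenbeck models. All three assume rates of convergence for nuisance regressions. Hardness results for CI testing include those of Shah and Peters (2020), Lundborg et al. (2022) for functional data, and Sutherland (2026) for pointwise level.

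**Semiparametric inference for diffusions.** Nickl and Ray (2020) obtain efficient inference for linear functionals of a smooth periodic drift when $d\le3$. Giordano and Ray (2025) treat gradient drifts in all dimensions, assuming smoothness that grows linearly with $d$. Both observe one long trajectory. We know of no earlier near-parametric rate in general dimension without smoothness. Corollary 3.3 gives one in their observation scheme.

**Higher-order bias correction.** Cancelling a bias one polynomial degree at a time is the principle of higher-order influence functions (Robins et al., 2008). There, the corrections compare different observations, which are far apart in high dimension. Ours mostly compare nearby times on one path. We also borrow Lévy's midpoint construction of Brownian motion, the Duhamel series, and the sorting of a multiple integral by nested scales used in renormalization (Hepp, 1966).

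## 3 Methodology

### 3.1 Estimating Functionals of a Measurable Drift

**Theorem 3.1.** *For every $d$ there is $\kappa=\kappa(d)$ with the following property. Let $\varphi:D\to\mathbb R^d$ be 1-Lipschitz and bounded by 1. There is an estimator $\hat\theta_n(\varphi)$, not depending on $M$, such that*

$$\sup_{\mathcal M(M)}\Big(E\Big|\hat\theta_n(\varphi)-\int_D\varphi\cdot\mu\,dx\Big|^2\Big)^{1/2}\le C\,\frac{(\log n)^\kappa}{\sqrt n},\qquad C=C(d,R,T,M).$$

*The estimator reads the paths only on a deterministic time grid of size polynomial in $n$.*

The proof (Appendix A.5) looks at the paths on a small spatial scale $r$. After Brownian rescaling the drift has size $Mr$, however rough it is. The core of the paper is that a small drift can be measured with a bias of any prescribed order, at only a logarithmic cost in variance.

**Proposition 3.2 (nearly unbiased local estimation).** *For all $d,k\ge1$ there is an integer $m$ with the following property. Let $0<a\le1/8$ and $\lambda=\log(1/a)$. Let $x_1,\dots,x_m\in[0,1]^d$, and let $\psi:[0,1]^d\to\mathbb R^d$ be 1-Lipschitz and bounded by 1. Consider $m$ independent solutions of $dV=b(V)\,dt+dW$ on $[0,m]$, started at $x_1,\dots,x_m$. There is a statistic $\Phi$ of these solutions such that, for every Borel $b$ with $\|b\|_\infty\le a$,*

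$$\Big|E^b\Phi-\int_{[0,1]^d}\psi\cdot b\Big|\le a^{k+1}\lambda^m,\qquad E^b\Phi^2\le\lambda^m .$$

*The statistic is a Borel function of the starting points and of the values on a fixed grid of mesh at least $a^m$.*

The idea is as follows. Weighting increments by the inverse Brownian density estimates $\int\psi\cdot b$ to first order. The second-order bias couples values of $b$ at two points, and pairs at distance about $\varepsilon$ carry total weight $\varepsilon$. One path supplies about $\varepsilon^{-2}$ such pairs. A product of two difference quotients has noise of size $\varepsilon^{-2}$, which averaging reduces to $\varepsilon^{-1}$. Thus each dyadic scale can be corrected at constant cost, in every dimension.

The difficulty is that the noise in a measurement also moves the path. A naive correction therefore creates new bias of the order it was meant to remove. We avoid this by measuring with midpoint displacements, which for Brownian motion are independent of the endpoints. Appendices A.2–A.4 show that the resulting corrections can be iterated to any order.

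The theorem also transfers to a single trajectory.

**Corollary 3.3.** *Let $\mu$ be Borel, $\mathbb Z^d$-periodic and bounded by $M$, and let $D=[-\frac12,\frac12]^d$. From one path on $[0,S]$, $S\ge3$, the functionals in Theorem 3.1 can be estimated with root mean squared error at most $C(d,M)(\log S)^{\kappa+1}/\sqrt S$.*

### 3.2 Causal Discovery in the Cyclic SDE Model

Edge strengths are built from linear functionals, which leads to the following procedure.

> **Algorithm 1: Causal discovery without smoothness.**
> 1. Divide $D$ into cells of side $r\asymp n^{-1/(4d)}$, and $[T/2,T]$ into slots of length $mr^2$.
> 2. In each slot, group the paths that start it in the same cell into groups of $m$. Rescale them and apply Proposition 3.2.
> 3. Average over groups, sum over cells, and average over slots, to estimate the Fourier coefficients of $\mu$ on $D$.
> 4. Insert these coefficients in (2) to obtain $\hat\rho_{ij}$.
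> 5. Return the edges with $\hat\rho_{ij}>(\log n)^{\kappa+1}/\sqrt n$.

**Theorem 3.4.** *There is $C=C(d,s,R,T,M)$ such that the following hold on $\mathcal M(M)$, with $\epsilon_n=C(\log n)^\kappa/\sqrt n$.*

*(a) The test that declares $i\to j$ when $\hat\rho_{ij}>\epsilon_n/\sqrt\alpha$ has level $\alpha$ for every $n$. Its power is at least $1-\alpha$ whenever $\rho_{ij}\ge2\epsilon_n/\sqrt\alpha$.*

*(b) If every edge has strength at least $2(\log n)^{\kappa+1}/\sqrt n$, Algorithm 1 returns $\mathcal G$ with probability at least $1-d^2C^2/\log^2n$.*

The proof is in Appendix A.6. Algorithm 1 does not use $M$, so it is consistent for every model in $\bigcup_M\mathcal M(M)$. It makes no CI queries, so the obstacle to cyclic discovery described by Manten et al. (2025a) does not apply.

## 4 Lower Bounds

**The logarithm is necessary.** Let $P_\theta$ be the model with drift $\theta\sin(x_1)e_2$ and $X_0$ uniform on $D$. Its only edge is $1\to2$, with strength proportional to $\theta>0$.

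**Theorem 4.1.** *Consider tests that have level $\alpha$ over all models in $\mathcal M(1)$ without the edge $1\to2$. Their power against $P_{\theta_n}$ is at most $\alpha+o(1)$ in each of the following cases:*

- *(a) $d\ge2$ and $\theta_n=o(n^{-1/2})$;*
- *(b) $d\ge10$ and $\theta_n=o\big(\sqrt{\log n/n}\big)$.*

For $d\ge10$, the optimal rate for both testing and estimation is therefore $n^{-1/2}(\log n)^{\Theta(1)}$. The proof (Appendix A.7) uses the fact, familiar from homogenization, that oscillating drifts of mean zero can produce a net motion. Spreading the oscillations over many scales makes them harder to detect than the spurious edge they create.

**Memory destroys testability.** Now allow path dependence, as Manten et al. (2025a) do:

$$dX^j_t=\mu^j(X_{[0,t]})\,dt+dW^j_t.\tag{3}$$

Here $\mu$ is a bounded progressively measurable functional, which may use the length $t$ of its argument. Fix the initial law. Let $\mathcal N(M)$ consist of the models (3) in which $|\mu|\le M$, $\mu$ is Lipschitz in the path with some finite constant, and $\mu^2$ does not depend on $X^1$.

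**Theorem 4.2.** *Let $n$ be arbitrary.*

*(a) Let $d\ge3$. A test with level $\alpha$ over $\bigcup_M\mathcal N(M)$ has power at most $\alpha$ against every model (3).*

*(b) Let $d=3$ and $X_0=0$. There is a model $P^*$ of the form (3), not depending on $n$, in which $|\mu|\le1$, the paths $X^1$ and $X^2$ are dependent, and $X^3$ is independent of $(X^1,X^2)$. Every test with level $\alpha$ over the models in $\mathcal N(1)$ with graph $1\to3\to2$ has power at most $\alpha$ against $P^*$.*

The null models in (b) satisfy $X^1\perp\!\!\!\perp X^2\mid X^3$ on path space, and $P^*$ does not. So no test of path-space CI is both uniformly valid and consistent over this class, even for acyclic graphs and drifts bounded by one. The proof is in Appendix A.8.

## 5 Conclusion and Future Work

For Markov diffusions with additive noise, a local bound on the drift suffices for valid causal discovery at the parametric rate up to logarithms. A logarithmic loss is unavoidable in high dimension, and a bound on the drift no longer suffices under unrestricted memory.

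We have not determined the exact power of the logarithm. Unknown state-dependent noise and hidden coordinates are not covered. It would also be useful to know whether one or two correction steps already improve practical tests.

## Appendix A: Proofs

### A.1 Summary of Notations and Standard Facts

Let $p_t$ be the $N(0,tI_d)$ density and $Q_tf=p_t*f$. Then $|\nabla^ip_t|\le Ct^{-i/2}p_{2t}$ for $i=0,1,2$. We write $P^0$ for Wiener measure with the given initial conditions, and $\|\cdot\|_q$ for norms of random variables under $P^0$.

For a bounded drift $b$ and total observation time $S$, the Girsanov density $L_b$ satisfies

$$E^0L_b^q\le\exp\big(|q(q-1)|\,S\,\|b\|_\infty^2/2\big),\qquad q\in\mathbb R.\tag{4}$$

Itô's formula gives $P^b_tf=Q_tf+\int_0^tP^b_u(b\cdot\nabla Q_{t-u}f)\,du$ for the semigroup with drift $b$. Iterating yields the transition density

$$p^b_t(x,y)=\sum_{l\ge0}\int_{0<s_1<\dots<s_l<t}\int p_{s_1}(u_1-x)\prod_{q=1}^l b(u_q)\cdot\nabla_{u_q}p_{s_{q+1}-s_q}(u_{q+1}-u_q)\,du\,ds,\tag{5}$$

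where $(s_{l+1},u_{l+1})=(t,y)$. The $l$-th term is at most $C(C\sqrt t\|b\|_\infty)^l\,p_{2t}(y-x)/\sqrt{l!}$ in absolute value. We call $(s_q,u_q)$ an *insertion*.

In A.2–A.4, a *run* is one of the independent solutions in Proposition 3.2. The symbol $\lesssim$ hides constants depending only on $d$, $k$ and an integer $c$. Since $2\le\lambda\le1/a$, such constants can be absorbed in powers of $\lambda$ or $1/a$.

Let $\Phi\in L^2(P^0)$ depend on $c$ runs over $[0,c]$. By Girsanov's formula, $z\mapsto E^{zb}\Phi$ extends to an entire function. Write $[\Phi]_l(b)$ for its $l$-th Taylor coefficient. If $\|b\|_\infty\le a$, then $\|L_{zb}\|_2\lesssim1$ for complex $|z|\le1/a$. Cauchy's estimates give

$$\Big|E^b\Phi-\sum_{l\le k}[\Phi]_l(b)\Big|\lesssim a^{k+1}\|\Phi\|_2 .\tag{6}$$

### A.2 Tame Forms and Their Rearrangement

A kernel $K:(\mathbb R^d)^j\to(\mathbb R^d)^{\otimes j}$ defines a form of degree $j$,

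$$F_K(b)=\int K(u)[b(u_1),\dots,b(u_j)]\,du .$$

An *arrangement* distributes the indices $1,\dots,j$ into ordered lists, one for each run, some possibly empty. Each list is preceded by a *root*, whose position is the starting point of that run. We write $i^-$ for the predecessor of $i$. If $i^-$ is a root, $u_{i^-}$ means its position.

A kernel is *$c$-tame* if, for some arrangement in the first $c$ runs and some scales $h_i\in(0,c]$,

$$|K(u)|\le\lambda^c\prod_{i}\sqrt{h_i}\;p_{h_i}(u_i-u_{i^-}),\qquad \|K(\cdot+v)-K\|_{L^1}\le a^{-c}|v|\quad\text{for all }v.\tag{7}$$

A *$c$-tame form* is a sum of at most $\lambda^c$ forms of the same degree with $c$-tame kernels.

The first bound in (7) survives smoothing of the variables at unrelated scales, provided we reorder them.

**Lemma A.1.** *Let $K$ be $c$-tame of degree $j\le k$. Label each index as fine or coarse. Let $\tau_i\in(0,1]$, with $\tau_i=1$ for coarse indices, and put $\tau=0$ at roots. Then there are an arrangement in the first $c+j$ runs, in which each coarse index is alone in its list, and scales $\max(\tau_i,\tau_{i^-})\le g_i\lesssim1$, such that*

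$$\int|K(u)|\prod_ip_{\tau_i}(z_i-u_i)\,du\lesssim\lambda^c\prod_i\sqrt{g_i}\;p_{g_i}(z_i-z_{i^-}).\tag{8}$$

*Proof.* In the old arrangement, define $U_i=U_{i^-}+\sqrt{h_i}N_i$ and $Z_i=U_i+\sqrt{\tau_i}N_i'$ with independent standard normal vectors. The left side of (8) is at most $\lambda^c\prod_i\sqrt{h_i}$ times the density of $Z$. The $d$ spatial coordinates of $Z$ are independent and share a $j\times j$ covariance matrix $\Sigma$. All variances below refer to one coordinate.

*The new order.* Take one old list, and number its root and indices $0,1,2,\dots$ in order. On the set consisting of the root and the fine indices, put

$$\omega(i,i')=\max(\tau_i,\tau_{i'},h_{i+1},\dots,h_{i'}),\qquad i<i'.$$

This is the largest edge weight on a path between two leaves of a tree, so it defines an ultrametric.

Given an enumeration of this set that starts at the root, define the *height* of a non-root point as its distance to the set of earlier points. The number of heights exceeding $\nu$ is one less than the number of closed balls of radius $\nu$. Hence the product of the heights does not depend on the enumeration.

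By traversing the nested balls depth first, choose an enumeration from the root in which every ball appears consecutively. This is the new list. The height of $i$ in it is $g_i:=\omega(i^-,i)$, because a ball containing $i$ and an earlier point also contains $i^-$. Move each coarse index to an unused run and give it $g_i=1$.

*The determinant.* We claim that $\det\Sigma\gtrsim\prod_ig_i$. Reveal the fine $Z_i$ list by list in the old order, and then the coarse ones. The determinant is the product of the conditional variances, and each of these is at least $\tau_i$. It suffices to show that a fine index $i$ whose height in the old order is $\nu>\tau_i$ has conditional variance at least $\nu/j$.

Since $\omega(0,i)\ge\nu$, there is a last $l\le i$ with $h_l\ge\nu$. Every fine $i'$ with $l\le i'<i$ has $\tau_{i'}\ge\nu$, because $\omega(i',i)\ge\nu$. Summing over these $i'$, set

$$\Xi=\frac{U_l-U_{l-1}}{h_l}-\sum_{i'}\frac{Z_{i'}-U_{i'}}{\tau_{i'}} .$$

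Then $\Xi$ is uncorrelated with all variables revealed before $Z_i$. Moreover $\operatorname{Cov}(\Xi,Z_i)=1$ and $\operatorname{Var}\Xi\le j/\nu$. Cauchy–Schwarz proves the claim.

*The density.* In the new arrangement put $Y_i=Z_i-Z_{i^-}$. This change of variables preserves volume. The vector $(Y_i/\sqrt{g_i})_i$ has bounded mean, bounded covariance entries, and covariance determinant bounded below. Its density is therefore at most $Ce^{-|y|^2/(2C)}$ for some $C\ge1$. So the density of $Z$ is $\lesssim\prod_ip_{Cg_i}(z_i-z_{i^-})$.

Finally, $\Sigma\succeq\operatorname{Cov}U$ and Hadamard's inequality give

$$\prod_ih_i\le\det\Sigma\le\prod_i\operatorname{Var}Y_i\lesssim\prod_ig_i .$$

Replacing $g_i$ by $Cg_i$ proves (8). ∎

### A.3 One Step of Bias Correction

Call two forms *close* if they differ by at most $a^{k+1}$ whenever $\|b\|_\infty\le1$.

**Lemma A.2.** *For every $c$ there is $c'=c'(d,k,c)$ with the following property. For every $c$-tame form $F$ of degree $1\le j\le k$, there is a statistic $\Phi$ of the first $c'$ runs over $[0,c']$ such that:*

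1. *$\|\Phi\|_2\le\lambda^{c'}$ and $\|\Phi\|_4\le a^{-c'}$;*
2. *$[\Phi]_l=0$ for $l<j$, and $[\Phi]_j$ is close to $F$;*
3. *for $j<l\le k$, $[\Phi]_l$ is close to a $c'$-tame form of degree $l$.*

*Proof.* **Step 1: decomposition into scales.** Define

$$A_\tau=\frac1\tau\int_0^\tau Q_u\,du,\qquad B_\tau=Q_\tau A_\tau,\qquad G_\tau=A_{\tau/2}-A_\tau .$$

From $A_\tau=\frac12A_{\tau/2}(1+Q_{\tau/2})$ we obtain $B_{\tau/2}-B_\tau=(2Q_{\tau/2}+Q_\tau)G_\tau$. For dyadic $\delta<1$, this telescopes to

$$B_\delta=Q_1A_1+\sum_{\tau\in\{1,\frac12,\dots,2\delta\}}(2Q_{\tau/2}+Q_\tau)\,G_\tau .\tag{9}$$

The operator $B_\delta$ is convolution with a symmetric probability density whose first absolute moment is $O(\sqrt\delta)$. By (7), each kernel $K$ of $F$ satisfies

$$|F_K(b)-F_K(B_\delta b)|\lesssim a^{-c}\sqrt\delta\qquad\text{for }\|b\|_\infty\le1 .$$

Take $\delta$ comparable to a sufficiently large fixed power of $a$. Then $F(B_\delta\,\cdot)$ is close to $F$.

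Expand each argument using (9). This writes $F(B_\delta b)$ as a sum of $\lesssim\lambda^{c+j}$ terms

$$\int\tilde K(z)\,[G^{(1)}b(z_1),\dots,G^{(j)}b(z_j)]\,dz .\tag{10}$$

Here either $G^{(i)}=G_{\tau_i}$, and we call $i$ fine, or $G^{(i)}=A_1$ and $\tau_i=1$, and we call $i$ coarse. Since $2p_{\tau/2}+p_\tau\lesssim p_\tau$, Lemma A.1 bounds $|\tilde K|$ by a constant times the right side of (8).

We construct a statistic for one term (10), using the arrangement from that lemma. The statistic $\Phi$ is the sum over all terms.

**Step 2: the statistic and its variance.** A *schedule* $\mathbf t$ assigns to each index $i$ a *block* $[t_i,t_i+\tau_i]$ in its run. We require that $t_i$ is a multiple of $\tau_i$ and that the preceding *gap* satisfies

$$\gamma_i:=t_i-t_{i^-}-\tau_{i^-}\in[32g_i,\,34g_i],$$

with $t=0$ at roots. For coarse indices we allow only the smallest admissible $t_i$. Choosing the blocks successively shows that the number of schedules is $\gtrsim\Pi^2$, where

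$$\Pi=\prod_i\sqrt{g_i/\tau_i}\lesssim\delta^{-j/2}.$$

The *sampling times* are the start, midpoint and end of each block. Denote the values of the run at these times by $z_i,z_i',y_i$. At a root, $y=z$ is the starting point. Put

$$\xi_i=\begin{cases}(2z_i'-z_i-y_i)/\tau_i,& i\text{ fine},\\ y_i-z_i,& i\text{ coarse},\end{cases}\qquad\quad \Phi_{\mathbf t}=\frac{\tilde K(z)[\xi_1,\dots,\xi_j]}{\prod_ip_{\gamma_i}(z_i-y_{i^-})}.$$

Our statistic is the average of $\Phi_{\mathbf t}$ over all schedules.

Let $\eta_i=(|z_i'-z_i|^2+|y_i-z_i'|^2)/\tau_i$, with $\eta=0$ at roots. Then $|\xi_i|\le\sqrt{2\eta_i/\tau_i}$. Since $\gamma_i\ge32g_i\ge32\tau_{i^-}$,

$$\frac{p_{g_i}(z_i-z_{i^-})}{p_{\gamma_i}(z_i-y_{i^-})}\lesssim\exp\Big(\frac{|y_{i^-}-z_{i^-}|^2}{\gamma_i}\Big)\le e^{\eta_{i^-}/16}.$$

Consequently

$$|\Phi_{\mathbf t}|\lesssim\lambda^c\,\Pi\prod_ie^{\eta_i/8}.\tag{11}$$

Under $P^0$, the two half-increments of block $i$ have joint density proportional to $e^{-\eta_i}$, independently over $i$. Hence $\|\Phi_{\mathbf t}\|_4\lesssim\lambda^c\Pi$.

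Distinct schedules $\mathbf t,\mathbf t'$ give orthogonal statistics under $P^0$. To see this, take a run in which they differ, and a shortest block $I$ of that run belonging to only one of them, say $\mathbf t$. This block is fine.

Suppose a sampling time of $\mathbf t'$ lies in the interior of $I$. All blocks are dyadic, so this time belongs to a strictly shorter block contained in $I$. By minimality that block also belongs to $\mathbf t$, which contradicts the disjointness of the blocks of $\mathbf t$.

Reflecting the Brownian bridge on $I$ about its chord therefore preserves $\Phi_{\mathbf t'}$. It also preserves $P^0$ and changes the sign of $\Phi_{\mathbf t}$. This proves orthogonality. The average over schedules thus has $L^2$ norm $\lesssim\lambda^c$, and assertion 1 follows.

**Step 3: degrees up to $j$.** Compute $E^b\Phi_{\mathbf t}$ by expanding each transition between consecutive sampling times with (5). By (11), the expansion converges absolutely. The coefficient $[\Phi_{\mathbf t}]_l$ collects the terms with $l$ insertions in total.

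A term vanishes if some block has no insertion. For a fine block, integrate out $z_i'$. For a coarse block, integrate out $z_i'$ and $y_i$, which appear in no other block or gap. Thus $[\Phi_{\mathbf t}]_l=0$ for $l<j$.

For $l=j$, each block has exactly one insertion and the gaps have none. The gap densities then cancel the denominator of $\Phi_{\mathbf t}$. Integrating out $z_i'$ and $y_i$ replaces $\xi_i$ by the first-order term of its mean given $z_i$. The first-order term of $E^b_z[V_u-z]$ is $uA_ub(z)$, so this replacement is $G^{(i)}b(z_i)$. Hence $[\Phi_{\mathbf t}]_j$ equals (10) for every schedule. This proves assertion 2.

**Step 4: kernels of higher degree.** Fix $j<l\le k$ and the number of insertions in each run. Ordering the insertions of each run by time gives an arrangement of $1,\dots,l$, with $s=0$ at roots. Let $s_q^+$ be the first insertion time or sampling time after $s_q$ in its run, and put

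$$w(s)=\prod_q(s_q^+-s_q)^{-1/2}.$$

For fixed insertion times $s$, integrating out the sampled values gives a kernel $K_s(u)$. We need only consider $s$ with an insertion in every block. We claim that

$$|K_s(u)|\lesssim\lambda^c\,\Pi\,w(s)\prod_qp_{4(s_q-s_{q^-})}(u_q-u_{q^-}).\tag{12}$$

Insertion times and sampling times cut the runs into pieces. A piece with duration $\sigma$ and displacement $v$ contributes at most $Cp_{2\sigma}(v)$, with an extra factor $\sigma^{-1/2}$ if it begins at an insertion. By Cauchy–Schwarz, $\eta_i\le\sum|v|^2/(2\sigma)$, summed over the pieces of block $i$. The exponential factors in (11) are therefore absorbed by replacing $p_{2\sigma}$ with $Cp_{4\sigma}$. The Chapman–Kolmogorov equation now gives (12).

We integrate over the insertion times of each run from earliest to latest. The following bound will be used repeatedly. With the later insertion times fixed, and for any interval $I$,

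$$\int_I(s_q^+-s_q)^{-1/2}\,ds_q\lesssim\sqrt{|I|}.\tag{13}$$

It holds because $s_q^+$ takes only boundedly many values.

Discard those $s$ for which an insertion time is within $\delta'$ of another insertion time, a sampling time, or $0$, in its run. By (12) and (13), this changes the form by $\lesssim\lambda^c\Pi\sqrt{\delta'}$ for $\|b\|_\infty\le1$. Take $\delta'$ to be a sufficiently large fixed power of $a$. Then the total discarded over all terms (10) is at most $a^{k+1}$.

For the remaining $s$, the gradient $\nabla_uK_s$ satisfies (12) with an extra factor $(\delta')^{-1/2}$. This is because $u$ occurs only in heat kernels of duration at least $\delta'$. So the integral of $K_s$ over any set of remaining times satisfies the translation bound in (7) for a suitable $c'$.

Split the remaining times into $\lesssim\lambda^l$ classes according to the dyadic numbers $h_q$ with $h_q/2<s_q-s_{q^-}\le h_q$. Step 5 shows that

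$$\int_{\text{class}}w(s)\,ds\lesssim\Pi^{-1}\prod_q\sqrt{h_q}.\tag{14}$$

By (12) and (14), the kernel of a class is

$$\lesssim\lambda^c\prod_q\sqrt{h_q}\;p_{4h_q}(u_q-u_{q^-}).$$

This bound does not depend on the schedule, so it survives averaging over schedules. Assertion 3 follows.

**Step 5: proof of (14).** Both sides factor over runs. Consider one run, with blocks numbered $1,\dots,J$ and insertion times $s_1<\dots<s_N$. Let $q_i$ be the index of the last insertion in block $i$, so that $q_J=N$. There are boundedly many possibilities for $(q_i)$, and we fix one.

For $1\le i<J$ and $q_i\le q\le q_{i+1}$, put

$$H_{i,q}=\max(\tau_i,h_{q_i+1},\dots,h_q).$$

For $q_i\le q<q_{i+1}$, the time $s_q$ lies in a deterministic interval of length $\lesssim H_{i,q}$ starting at $t_i$. It also lies within $h_{q+1}$ of $s_{q+1}$. By (13), integrating it out contributes $\lesssim\min(H_{i,q},h_{q+1})^{1/2}$.

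Since $\min(H_{i,q},h_{q+1})=h_{q+1}H_{i,q}/H_{i,q+1}$, the product telescopes:

$$\prod_{q=q_i}^{q_{i+1}-1}\min(H_{i,q},h_{q+1})=\frac{\tau_i}{H_{i,q_{i+1}}}\prod_{q=q_i+1}^{q_{i+1}}h_q\;\lesssim\;\frac{\tau_i}{g_{i+1}}\prod_{q=q_i+1}^{q_{i+1}}h_q .$$

The last inequality holds because these at most $k$ steps span the gap $\gamma_{i+1}\ge g_{i+1}$.

For $1\le q<q_1$, the time $s_q$ lies in $[0,\,k\max(h_1,\dots,h_q)]$. The same telescoping bounds the corresponding product by $Cg_1^{-1}\prod_{q\le q_1}h_q$. Finally, $s_N$ lies in block $J$ and contributes $\lesssim\sqrt{\tau_J}$.

The square of the integral is therefore $\lesssim\prod_i(\tau_i/g_i)\prod_qh_q$. This is (14). ∎

### A.4 Proof of Proposition 3.2

Extend $\psi$ by zero. Then $F_1(b)=\int\psi\cdot b$ is tame, with $h_1=1$.

Proceed inductively for $j=1,\dots,k$. Given $F_j$, let $\Phi_j$ be the statistic from Lemma A.2. For $l>j$, let $F_{j,l}$ be the tame form close to $[\Phi_j]_l$. For $j<k$, define

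$$F_{j+1}=-\sum_{i\le j}F_{i,j+1}.$$

This form is tame, with a constant depending only on $d$ and $k$.

Put $\Phi=\sum_{j\le k}\Phi_j$. Then $[\Phi]_0=0$, $[\Phi]_1$ is close to $F_1$, and $|[\Phi]_l(b)|\le l\,a^{k+1}$ for $2\le l\le k$. For some $c=c(d,k)$ we have $\|\Phi\|_2\le\lambda^c$ and $\|\Phi\|_4\le a^{-c}$. The bias bound now follows from (6).

For the second moment,

$$E^b\Phi^2\le2\|\Phi\|_2^2+\|\Phi\|_4^2\,\big(E^0[L_b^2\mathbf 1_{L_b>2}]\big)^{1/2}.$$

By (4) with $q=1/a$, the last expectation is at most $2^{2-q}E^0L_b^q\lesssim2^{-1/a}$. So $E^b\Phi^2\lesssim\lambda^{2c}$.

All arrangements, scales and schedules are independent of $\psi$ and of the starting points. The kernels are integrals of jointly Borel functions. Each sampling time is a multiple of one of the $k$ dyadic numbers $\delta$. Taking $m$ large enough completes the proof. ∎

### A.5 Proofs of Theorem 3.1 and Corollary 3.3

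From here on, constants may depend on $d,R,T,M$.

**The estimator.** Set

$$r=\frac{2R}{\lceil2Rn^{1/(4d)}\rceil},\qquad a=\sqrt r,\qquad k=4d+1,$$

and take $m$ from Proposition 3.2. Then $a^{k+1}=r^{2d+1}$ and $r^{2d}\asymp n^{-1/2}$. Up to a null set, partition $D$ into cells $D_c=c+r[0,1)^d$. The slots begin at

$$t_l=T/2+lmr^2,\qquad 0\le l<J=\lfloor T/(2mr^2)\rfloor .$$

If $a>1/8$ or $J=0$, let the estimator be zero.

Let $N_c$ be the number of paths in $D_c$ at time $t_l$. Form $\lfloor N_c/m\rfloor$ disjoint groups of $m$ of these paths, in order of their labels. Rescale each path to

$$V_u=(X_{t_l+r^2u}-c)/r,\qquad u\in[0,m].$$

For each group, evaluate $\Phi$ with $\psi(v)=\varphi(c+rv)$ and the observed starting points, and clip the result to $[-n,n]$. Let $\bar\Phi_c$ be the average over the groups, or zero if there are none. Define

$$\hat\theta^{(l)}=r^{d-1}\sum_c\bar\Phi_c,\qquad \hat\theta_n(\varphi)=\frac1J\sum_l\hat\theta^{(l)} .$$

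The estimator is bounded by $Cn/r$, so it suffices to treat large $n$.

**One group.** Condition on the history $\mathcal F_l$ of all paths up to time $t_l$. The rescaled paths are then independent. Until the original path leaves the interior of $D^+$, each has the law of the diffusion with drift

$$b(v)=r\,(\mu\mathbf 1_{D^+})(c+rv),$$

by Girsanov's theorem. Here $\|b\|_\infty\le Mr\le a$ for large $n$. The probability of leaving during the slot is at most $Ce^{-1/(Cr^2)}$. Clipping changes $E^b\Phi$ by at most $\lambda^m/n$.

Each clipped statistic therefore has conditional second moment $\lesssim\lambda^m$. Its conditional mean is within $Cr^{2d+1}\lambda^m$ of

$$\int\psi\cdot b=r^{1-d}\int_{D_c}\varphi\cdot\mu .$$

**Cell counts.** Let $\pi_c=P(X_{t_l}\in D_c)$. Let $\Omega_c$ be the event that a path starts in $D$, stays in the interior of $D^+$ until $t_l$, and is then in $D_c$. The killed heat kernel is bounded below on $[T/2,T]\times D\times D$, so $P^0(\Omega_c)\gtrsim r^d$.

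Let $L$ be the Girsanov density of $\mu\mathbf 1_{D^+}$. By Cauchy–Schwarz,

$$\pi_c\ge E^0[L\mathbf 1_{\Omega_c}]\ge\frac{P^0(\Omega_c)^2}{E^0[L^{-1}\mathbf 1_{\Omega_c}]} .$$

The events $\Omega_c$ are disjoint, so (4) gives

$$\sum_c\frac{r^{2d}}{\pi_c}\lesssim E^0L^{-1}\lesssim1 .\tag{15}$$

In particular $n\pi_c\gtrsim\sqrt n$. So the probability that some cell has $N_c<m$ is smaller than any power of $1/n$.

**Mean squared error.** With $\theta=\int_D\varphi\cdot\mu$, we have

$$\big|E[\hat\theta^{(l)}\mid\mathcal F_l]-\theta\big|\lesssim r^{2d}\lambda^m+\mathbf 1\{\min_cN_c<m\}.$$

The right side has $L^2$ norm $\lesssim\lambda^m/\sqrt n$.

For $N_c\ge m$ we have $1/\lfloor N_c/m\rfloor\le2m/(N_c+1)$. Also $E[1/(N_c+1)]\le1/(n\pi_c)$. By (15),

$$E\operatorname{Var}(\hat\theta^{(l)}\mid\mathcal F_l)\lesssim\sum_c\frac{r^{2d-2}\lambda^m}{n\pi_c}\lesssim\frac{\lambda^m}{nr^2}.$$

The variables $\hat\theta^{(l)}-E[\hat\theta^{(l)}\mid\mathcal F_l]$ are martingale differences, and $J\asymp r^{-2}$. Their average therefore has second moment $\lesssim\lambda^m/n$. Since $\lambda\asymp\log n$, Theorem 3.1 holds with $\kappa=m$. ∎

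**Proof of Corollary 3.3.** Let $P_1$ be the time-one transition kernel on the torus. The Cauchy–Schwarz argument above gives $P_1(x,A)\ge c_0|A|^2$ for all $x$ and $A$, with $c_0=c_0(d,M)>0$. One of $A$ and $A^c$ has measure at least $1/2$, so

$$P_1(x,A)-P_1(x',A)\le1-c_0/4 .$$

Thus $P_1$ contracts total variation by a fixed factor.

Take the unit segments of the path that begin at positive multiples of $\lceil\log^2S\rceil$. Translate each by an integer vector so that it starts in $D$. There are $n\asymp S/\log^2S$ segments. Their joint law is within $ne^{-c_1\log^2S}$ in total variation of that of $n$ independent paths from a model in $\mathcal M(M)$. The estimator is polynomially bounded, so Theorem 3.1 gives the claim. ∎

### A.6 Proof of Theorem 3.4

Let $(f_l)_{l\in\mathbb Z^d}$ be the real trigonometric orthonormal basis of $L^2(D)$. Each $f_l$ is bounded by a constant and has Lipschitz constant $\lesssim1+|l|$. Theorem 3.1 gives estimators $\hat\mu^j_l$ of $\mu^j_l=\int_Df_l\mu^j$ with

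$$E|\hat\mu^j_l-\mu^j_l|^2\lesssim(1+|l|)^2(\log n)^{2\kappa}/n .$$

With the supremum taken as in (2), define

$$\hat\rho_{ij}=\sup_w\Big|\sum_l\langle\partial_iw,f_l\rangle\,\hat\mu^j_l\Big|.$$

For these $w$ we have $\sum_l(1+|l|)^{2s-2}\langle\partial_iw,f_l\rangle^2\lesssim1$. Hence

$$E|\hat\rho_{ij}-\rho_{ij}|^2\lesssim\sum_l(1+|l|)^{2-2s}E|\hat\mu^j_l-\mu^j_l|^2\lesssim\frac{(\log n)^{2\kappa}}n,$$

because $2s-4>d$. Choose $C$ so that the left side is at most $\epsilon_n^2$. Part (a) is Chebyshev's inequality. Part (b) follows from Chebyshev's inequality and a union bound over the $d^2$ pairs. ∎

### A.7 Proof of Theorem 4.1

Write $\theta=\theta_n$. The relative entropy of $P_\theta^{\otimes n}$ with respect to the driftless law is at most $nT\theta^2/2$. Pinsker's inequality gives (a).

For (b), we construct a mixture of null laws whose $\chi^2$ divergence from $P_\theta^{\otimes n}$ tends to zero.

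**The random drift.** Write the state as $(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^q$, where $q=d-2\ge8$. Let $\varepsilon$ range over the $N\asymp\log n$ dyadic numbers in $[n^{-0.24},n^{-0.22}]$. Put $\delta=\theta/(2N)$, so that $\delta^2N=o(1/n)$.

Let $\zeta_\varepsilon$ be independent centered stationary Gaussian fields on $\mathbb R^q$ with covariance $\Gamma(z)=e^{-|z|^2/2}$. Write $\mathbb E$ for expectation over these fields. Define

$$\tilde b(x,y,z)=\sum_\varepsilon\sqrt{\delta/\varepsilon}\,\Big(0,\ \zeta_\varepsilon(z/\varepsilon),\ \sin(x)\,(\nabla\zeta_\varepsilon)(z/\varepsilon)\Big).$$

Obtain $b$ by clipping each coordinate to $[-n^{-0.126},n^{-0.126}]$. For large $n$, every realization of $b$ defines a null model in $\mathcal M(1)$. Each coordinate of $\tilde b$ has variance $\lesssim n^{-0.26}$. So each moment of $b-\tilde b$ at a point is smaller than any power of $1/n$, uniformly in the point.

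**One path.** Let $V=(X,Y,Z)$ be the coordinate process under $P^0$. Expand $L_b=\sum_lI_l(b)$ in iterated Itô integrals. The Itô isometry gives $\|I_l(b)\|_2\le(\sqrt T\|b\|_\infty)^l$. The odd terms vanish under $\mathbb E$ by symmetry, and $\|b\|_\infty^4=o(n^{-1/2})$. Therefore, in $L^2(P^0)$,

$$\mathbb EL_b=1+\int_0^T\beta_t\cdot dV_t+o(n^{-1/2}),\qquad \beta_t=\mathbb E\Big[\tilde b(V_t)\int_0^t\tilde b(V_u)\cdot dV_u\Big].\tag{16}$$

Fix $t$. The processes $\bar Y_u=Y_t-Y_{t-u}$ and $\bar Z_u=Z_t-Z_{t-u}$ are independent Brownian motions, independent of $X$. Approximate the inner integral in (16) by Riemann sums and apply $\mathbb E$. Time reversal turns left-endpoint sums into right-endpoint sums, whose limit is an Itô integral plus a divergence term. This gives

$$\beta_t=\delta\,\big(0,\ J(\Gamma),\ \sin(X_t)J(\partial_1\Gamma),\dots,\sin(X_t)J(\partial_q\Gamma)\big),$$

where, with $f$ and its derivatives evaluated at $\bar Z_u/\varepsilon$,

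$$J(f)=\sum_\varepsilon\Big[\frac1\varepsilon\int_0^tf\,d\bar Y_u-\frac1\varepsilon\int_0^t\sin(X_{t-u})\nabla f\cdot d\bar Z_u-\frac1{\varepsilon^2}\int_0^t\sin(X_{t-u})\Delta f\,du\Big].$$

Each function that occurs here is bounded by $Ce^{-|z|^2/4}$, and

$$E^0e^{-|\bar Z_u|^2/(4\varepsilon^2)}\lesssim(1+u/\varepsilon^2)^{-q/2}.\tag{17}$$

Replace $\sin(X_{t-u})$ by $\sin(X_t)$ in the last integral. The $L^2$ error at scale $\varepsilon$ is

$$\lesssim\varepsilon^{-2}\int_0^\infty\sqrt u\,(1+u/\varepsilon^2)^{-q/4}\,du\lesssim\varepsilon .$$

Next, Itô's formula gives

$$-\frac1{\varepsilon^2}\int_0^t\Delta f\,du=2f(0)-2f(\bar Z_t/\varepsilon)+\frac2\varepsilon\int_0^t\nabla f\cdot d\bar Z_u .$$

By (17), the term $f(\bar Z_t/\varepsilon)$ has norm $\lesssim\varepsilon$ in $L^2(dt\otimes P^0)$. By the Itô isometry and (17), the sum of all the stochastic integrals has second moment

$$\lesssim\sum_{\varepsilon,\varepsilon'}\frac{\min(\varepsilon,\varepsilon')^2}{\varepsilon\varepsilon'}\lesssim N .$$

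Thus $J(f)=2Nf(0)\sin(X_t)+O(\sqrt N)$ in $L^2(dt\otimes P^0)$. Since $\Gamma(0)=1$ and $\nabla\Gamma(0)=0$, we obtain

$$\beta_t=\theta\sin(X_t)e_2+O(\delta\sqrt N)$$

in the same norm. The density of $P_\theta$ is $L_\theta=1+\theta\int\sin(X_t)\,dY_t+O(\theta^2)$ in $L^2(P^0)$. Comparing with (16),

$$\|\mathbb EL_b-L_\theta\|_2=o(n^{-1/2}).\tag{18}$$

**Many paths.** Let $b'$ be an independent copy of $b$, and put $\chi=E^0[L_bL_{b'}/L_\theta]$. The $\chi^2$ divergence of the mixture from $P_\theta^{\otimes n}$ is $\mathbb E\chi^n-1$.

By (4), all fixed moments of the densities and of $1/L_\theta$ are bounded, and $P^0(L_\theta<1/2)$ is smaller than any power of $1/n$. So (18) gives

$$\mathbb E\chi-1=E^0\big[(\mathbb EL_b-L_\theta)^2/L_\theta\big]=o(1/n).$$

For drifts bounded by one, $|L_{b_1}-L_{b_2}|\le(L_{b_1}+L_{b_2})\,|\log L_{b_1}-\log L_{b_2}|$. By Hölder's inequality, replacing $b=b_1$ by $b_2$ changes $\chi$ by

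$$\lesssim\Big(E^0\int_0^T|b_1-b_2|^2(V_t)\,dt\Big)^{1/2},\tag{19}$$

and likewise for $b'$.

Represent each $\zeta_\varepsilon$ as a Gaussian kernel convolved with white noise. Shift the noises by functions $h_\varepsilon\in L^2(\mathbb R^q)$. Clipping is 1-Lipschitz and $Z_t$ has a uniformly bounded density, so (19) is

$$\lesssim\sum_\varepsilon\sqrt{\delta\varepsilon^{q-1}}\,\|h_\varepsilon\|_{L^2}\le\sigma\Big(\sum_\varepsilon\|h_\varepsilon\|_{L^2}^2\Big)^{1/2},\qquad \sigma^2=\sum_\varepsilon\delta\varepsilon^{q-1}\lesssim n^{-2.04}.$$

The Gaussian concentration inequality states that a functional $\chi$ that is $\Lambda$-Lipschitz under such shifts satisfies $\mathbb Ee^{u(\chi-\mathbb E\chi)}\le e^{u^2\Lambda^2/2}$ (Ledoux, 2001). Hence

$$\mathbb E\chi^n\le\mathbb Ee^{n(\chi-1)}\le\exp\big(o(1)+Cn^2\sigma^2\big)\to1 .$$

The total variation distance between the null mixture and $P_\theta^{\otimes n}$ therefore tends to zero. This proves (b). ∎

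### A.8 Proof of Theorem 4.2

As in Shah and Peters (2020), we hide information about the cause inside the conditioning variable. Here it is hidden by a rapidly oscillating secret key, in the manner of covert communication (Bash et al., 2013).

**A hiding construction.** Take a grid $t_l=lh$ with $h=T/N$. Let $\varsigma_1,\varsigma_2,\dots$ be $\pm1$-valued step functions that, on each grid interval, are orthogonal to each other and to constants. Rescaled Rademacher functions have this property. Put

$$Y^p_l=\int_{t_l}^{t_{l+1}}\varsigma_p(t)\,dX^3_t .$$

This is a finite linear combination of values of $X^3$. Under $P^0$, the vectors $Y^1,Y^2,\dots$ are i.i.d. $N(0,hI)$ and independent of the grid values $\mathbf X=(X_{t_l})_l$.

Let $v_l\in\mathbb R^d$ and $u_l\in\mathbb R$ be bounded Lipschitz functions of $X_{t_0},\dots,X_{t_l}$ and $Y_0,\dots,Y_{l-1}$. Let $P_p$ be the model whose drift on $(t_l,t_{l+1}]$ is

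$$v_l+\varsigma_p(t)\,u_l\,e_3,\qquad\text{evaluated at }Y=Y^p .$$

Because $\varsigma_p$ has mean zero on each grid interval, the density of $P_p$ is $\Lambda(\mathbf X,Y^p)$, where

$$\Lambda(\mathbf X,Y)=\exp\sum_l\Big(v_l\cdot(X_{t_{l+1}}-X_{t_l})-\frac h2|v_l|^2+u_lY_l-\frac h2u_l^2\Big).$$

Given the grid values of all $n$ paths, the densities of $P_p^{\otimes n}$ are i.i.d. in $p$ under Wiener measure. They are also square integrable. Their averages therefore converge in $L^1$ to the product over the $n$ paths of $E^0[\Lambda\mid\mathbf X]$.

Now $E^0[\Lambda\mid\mathbf X]$ is the density of $X$ in the following *hidden model* $\bar P$. The process $X$ has drift $v_l$ on $(t_l,t_{l+1}]$, and

$$Y_l=hu_l+\sqrt h\,N_l$$

with independent standard normal variables $N_l$. So $\bar P^{\otimes n}$ is a total variation limit of mixtures of the $P_p^{\otimes n}$. A test with level $\alpha$ under every $P_p$ rejects with probability at most $\alpha$ under $\bar P$.

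**Part (a).** Every bounded progressive drift is a limit in $L^2(dt\otimes P^0)$ of uniformly bounded drifts of the following form. On $(t_l,t_{l+1}]$ the drift is a Lipschitz function $\bar v_l(X_{t_0},\dots,X_{t_{l-1}})$. The Girsanov densities then converge in $L^1$. Since $n$ is fixed, it suffices to treat alternatives of this form.

For a gain $\gamma>0$, let $u_l$ be $\gamma$ times the value of $X^1_{t_l}$ clipped to $[-\gamma,\gamma]$. Obtain $v_l$ from $\bar v_l$ by replacing each argument $X^1_{t_i}$ with $Y_i/(\gamma h)$. Then $v_l$ does not involve $X^1$, so every $P_p$ lies in $\bigcup_M\mathcal N(M)$.

In the hidden model the drift of $X$ is bounded uniformly in $\gamma$. Hence $Y_i/(\gamma h)-X^1_{t_i}\to0$ in probability as $\gamma\to\infty$. The relative entropy of $\bar P$ with respect to the alternative is at most

$$\frac h2\sum_lE|v_l-\bar v_l|^2,$$

which tends to zero. This proves (a).

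**Part (b).** Take $N=3$, $u_1=\sin X^1_h$ and $v_2=\sin(Y_1)e_2$. Set all other $u_l$ and $v_l$ to zero. Every $P_p$ lies in $\mathcal N(1)$ and has graph $1\to3\to2$.

Let $P^*=\bar P$. Under $P^*$, the path $X^3$ is independent of $(X^1,X^2)$. The paths $X^1$ and $X^2$ are dependent, because

$$E[X^2_T\mid X^1]=he^{-h/2}\sin\big(h\sin X^1_h\big)$$

is not constant. By the innovation theorem, $P^*$ has the form (3) with drift $\mathbf 1_{t>2h}\,E[\sin Y_1\mid X_{[0,t]}]\,e_2$, which is bounded by one. ∎
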